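# Constant-Round Adaptive Massively Parallel Orientation and $O(\alpha)$-Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graphs with $n$ nodes, $m$ edges and arboricity $\alpha$ in the Adaptive Massively Parallel Computation (AMPC) model with $O(n^\delta)$ local space. Latypov, Maus, Pai and Uitto compute an acyclic orientation of out-degree $(2+\varepsilon)\alpha$ in $O(\log\alpha)$ rounds. They color with $O(\alpha^{2+\varepsilon})$ colors in constant time, and with $(2+\varepsilon)\alpha+1$ colors in $\tilde O(\alpha)$ rounds.

For constant $\varepsilon,\delta>0$ and every $\alpha$, we compute such an orientation and an $O(\alpha)$-coloring deterministically in $O(1)$ rounds. We compute a $((2+\varepsilon)\alpha+1)$-coloring in $O(1)$ rounds with randomization. Deterministically, this coloring takes $O(1)$ rounds when $\alpha\ge C\log n$ for a suitable constant $C$, and $O(1+\log\alpha)=O(\log\log n)$ rounds otherwise.

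The deterministic algorithms use $O((n+m)n^\delta)$ total space. The deterministic colorings also use exponential-time local computation, which the model permits. The orientation and the randomized coloring need only polynomial local time.

## 1 Introduction

This paper concerns the orientation and coloring of sparse graphs in the AMPC model [BDE+19]. Machines with $O(n^\delta)$ words of space work in synchronous rounds and communicate through a key-value store. Unlike in the standard MPC model, a machine may choose each read of a round after seeing the answers to its earlier reads.

**Arboricity.** The arboricity $\alpha$ is the least number of forests that cover the edges of a graph. Such a graph is $2\alpha$-colorable, and $K_{2\alpha}$ needs that many colors. The usual route to a coloring is a *$\beta$-partition*: an arrangement of the nodes in layers in which no node has more than $\beta$ neighbors in its own layer or above. Its *size* is the number of layers. Orienting edges upward, with ties broken by identifiers, gives an acyclic orientation of out-degree at most $\beta$.

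Latypov, Maus, Pai and Uitto [LMPU24] compute a $\beta$-partition of size $O(\log_{\beta/(2\alpha)}n)$ deterministically in $O(\log_{\beta/(2\alpha)}\beta)$ rounds, for $\beta\ge(2+\varepsilon)\alpha$. From it they obtain three trade-offs:

- $O(\alpha^{2+\varepsilon})$ colors in $O(1)$ rounds;
- $O(\alpha^2)$ colors in $O(\log\alpha)$ rounds;
- $(2+\varepsilon)\alpha+1$ colors in $\tilde O(\alpha)$ rounds.

We improve the round complexity of the partition and all three trade-offs. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$ are constants on which $O(\cdot)$ may depend, and $\alpha$ is given.

**Contribution 1: A soft peeling process.** The classical way to compute a $\beta$-partition repeatedly removes the nodes of degree at most $\beta$ [BE10]. We replace it by a real-valued process. For $\beta=O(\alpha)$, each step of this process multiplies the cost of simulation by a constant that does not depend on $\alpha$.

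**Lemma 1.1** (Simplified version of Lemma 4.1). *For $\beta\ge(2+\varepsilon)\alpha$, a deterministic $O(1)$-round algorithm computes a partial $\beta$-partition whose unlayered nodes span at most $m/n^{\Omega(1)}$ edges.*

**Contribution 2: Acyclic orientations in constant time.** Repeating the lemma gives the following theorem.

**Theorem 1.2** ($\beta$-partitioning). *For every $\alpha$ and every $\beta$ with $(2+\varepsilon)\alpha\le\beta\le n$, a deterministic AMPC algorithm computes a $\beta$-partition of size $O(\log_{\beta/(2\alpha)}n)$ in $O(1)$ rounds. It uses $O(n^\delta)$ local space, $O((n+m)n^\delta)$ total space and polynomial local time.*

**Contribution 3: Coloring with linearly many colors.**

**Theorem 1.3** (Coloring results). *There are AMPC algorithms with $O(n^\delta)$ local space that compute, for every $\alpha$:*

1. *an $O(\alpha)$-coloring, deterministically in $O(1)$ rounds;*
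2. *a $((2+\varepsilon)\alpha+1)$-coloring, deterministically in $O(1)$ rounds if $\alpha\ge C\log n$ and in $O(1+\log\alpha)$ rounds otherwise, where $C=C(\varepsilon)$;*
3. *a $((2+\varepsilon)\alpha+1)$-coloring, with high probability in $O(1)$ rounds.*

*Algorithms 1 and 2 use $O((n+m)n^\delta)$ total space and exponential local time. Algorithm 3 is randomized and uses $O(m+n^{1+\delta})$ total space and polynomial local time.*

**The quadratic barrier.** The authors of [LMPU24] ask when $o(\alpha^2)$ colors can be reached in few rounds. Part 1 reaches $O(\alpha)$ colors in constant time, with an absolute constant in the number of colors. We leave open whether $(2+\varepsilon)\alpha+1$ colors can be reached deterministically in constant time when $\omega(1)\le\alpha<C\log n$.

**Space and local computation.** The total space stated in [LMPU24] is $O(n^{1+\delta})$. After halving $\delta$, our deterministic algorithms meet this bound whenever $\alpha\le n^{\delta/2}$. On denser graphs they exceed the input size by a factor $n^\delta$. Exponential local time enters only through Lemma 6.1, and the algorithms need no advice.

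### 1.1 Related Work

To our knowledge, the bounds of [LMPU24] were the best ones specific to AMPC. Several results hold in the weaker low-space MPC model.

- Ghaffari, Lattanzi and Mitrović [GLM19] orient with out-degree $(2+\varepsilon)\alpha$ in $\tilde O(\sqrt{\log n})$ rounds.
- Ghaffari and Grunau [GG25] reach out-degree and number of colors $O(\alpha\log\log n)$ in $\operatorname{poly}\log\log n$ rounds.
- Mitrović, Pan and Sheu [MPS26] reach $(2+\varepsilon)(t+1)\alpha+1$ colors in $\log^{1/(t+2)}n\cdot\operatorname{poly}\log\log n$ rounds.

For general $\alpha$ these algorithms are randomized. The last two use only $\tilde O(n+m)$ total space.

We use several known ideas. Replacing an object by an expander on its copies comes from the replacement product; see [RVW02]. The averaging rule in Section 4.3 is dynamic average consensus [ZM10]. Evaluating a recursion according to its tree size follows [Ruz80, MRK88]. Derandomization by a generator found through exhaustive search follows Czumaj, Davies and Parter [CDP21]. Passing color conflicts to lower levels is familiar from dynamic coloring [BCHN18], and trying many colors at once comes from [SW10]. Random vertex splitting is folklore; see [GG25].

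### 1.2 Outline

Section 2 gives an informal overview and Section 3 the definitions. Section 4 computes partial partitions. Section 5 proves Theorem 1.2, and Section 6 proves Theorem 1.3.

## 2 High Level Challenges and Techniques

### 2.1 Where does the dependence on $\alpha$ come from?

The algorithm of [LMPU24] finds a subgraph that certifies the layer of a node. A certificate for layer $k$ may have $\beta^{\Omega(k)}$ nodes, so one machine handles only $O(\log_\beta n)$ layers. Sampling the edges to make $\beta$ logarithmic still leaves $O(\log\log n)$ rounds.

### 2.2 Our solution

We give every edge a value in $[0,1]$ that says how far it is from being removed. Each node hashes its edges into buckets. One peeling step applies a Lipschitz map to the buckets and then averages over copies of each edge and node.

We approximate the averages along constant-degree expanders, for all peeling steps simultaneously. The Lipschitz bound makes the resulting computation only $O(\log n)$ deep. Buckets can be large, but an adaptive scan ensures that every intermediate value is read $O(1)$ times. AMPC evaluates any such computation in $O(1)$ rounds.

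### 2.3 From layers to colors

For $(2+\varepsilon)\alpha+1$ colors, all layers pick colors at once, and higher nodes may evict lower ones. For deterministic $O(\alpha)$-coloring, twelve stages of partial coloring destroy all long directed paths among the uncolored nodes. What remains can be colored greedily in one round.

## 3 Model and Definitions

### 3.1 The AMPC model

We use the model of [BDE+19, LMPU24]. A word has $O(\log n)$ bits. In each round, a machine with space $S$ makes $O(S)$ adaptive reads from the previous data store and $O(S)$ writes to the next one. Its computation is limited only by its space. Sorting, prefix sums and aggregation take $O(1)$ deterministic rounds [Goo99, GSZ11].

Graphs are simple, logarithms are binary, and $n$ is sufficiently large. We fix $\gamma$ to be a small enough constant multiple of $\delta$ that every quantity written $n^{O(\gamma)}$ is at most $n^\delta$.

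### 3.2 Arboricity and $\beta$-partitions

In a graph of arboricity at most $\alpha$, every set of $k$ nodes spans at most $\alpha k$ edges.

**Definition 3.1.** A *partial $\beta$-partition* is a map $\ell:V\to\mathbb N\cup\{\infty\}$ such that every $v$ with $\ell(v)<\infty$ has at most $\beta$ neighbors $v'$ with $\ell(v')\ge\ell(v)$. These are its *up-neighbors*. If no node has layer $\infty$, then $\ell$ is a *$\beta$-partition*.

### 3.3 Recursive programs

A *recursive program* is a set of *cells*, each with a nonnegative integer rank and a deterministic procedure that computes its value. A procedure may adaptively read the input and the values of cells of smaller rank. The *size* of a cell is the size of its recursion tree on the given input:
$$\operatorname{size}(z)=1+\sum_{z'\text{ read by }z}\operatorname{size}(z').$$

**Lemma 3.2.** *Suppose that ranks are at most $n^\gamma$, each procedure uses $n^{O(\gamma)}$ space and reads, and all sizes are at most $n^c$ for a constant $c$. Then all values can be computed in $O(1)$ rounds, with $n^{O(\gamma)}$ local space and $n^{O(\gamma)}$ additional total space per cell.*

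*Proof.* Let $q=\lceil n^\gamma\rceil$. In each round, evaluate every unknown cell recursively, using stored values where they exist. Give up after $q(q+1)$ calls, and store the results of the evaluations that finish.

We claim that after round $i$ all cells of size less than $q^i$ are stored. This is vacuous for $i=0$. In round $i+1$, consider a cell of size less than $q^{i+1}$. Its calls form a top part of its recursion tree. Each leaf of this part is an unknown cell, so it roots a subtree of size at least $q^i$. These subtrees are disjoint. Hence there are fewer than $q$ leaves and at most $q(q+1)$ calls, and the evaluation finishes. ∎

### 3.4 Two explicit constructions

**Fact 3.3** ([AGHP92]). *For $k\ge1$ and $0<\lambda<1$, there is an explicit multiset of $4^{\lceil\log(k/\lambda)\rceil}$ strings in $\mathbb F_2^k$ on which every nontrivial character has mean at most $\lambda$ in absolute value.*

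**Fact 3.4** ([GG81]; see [HLW06, Section 8]). *For every $k$, there is an explicit $8$-regular multigraph on $k^2$ nodes whose nontrivial eigenvalues have absolute value at most $5\sqrt2$.*

## 4 Soft Peeling for Partial $\beta$-partition

Let $\beta\ge(2+\varepsilon)\alpha$, $R=\lceil n^\gamma\rceil$ and $\kappa=\min\{\beta/(2\alpha),R\}$. Note that $\kappa\ge1+\varepsilon/2$. This section proves the following lemma.

**Lemma 4.1.** *Let $H$ be a subgraph of the input with $n_H$ nodes and $m_H$ edges. A deterministic $O(1)$-round algorithm computes a partial $\beta$-partition of $H$ with $O(\log_\kappa n)$ finite layers, whose layer $\infty$ spans $O(m_H/R)$ edges. It uses $n^{O(\gamma)}$ local space, $(m_H+\beta n_H)n^{O(\gamma)}$ total space and polynomial local time.*

### 4.1 The Soft Peeling Process

Fix a rational constant $\eta\in(0,1/8]$ with $1+16\eta\le\sqrt{1+\varepsilon/2}$. Put $\theta=\eta/\kappa$ and $b=\lfloor\beta\rfloor+1$. Let $B=2^r$ be the smallest power of $4$ that is at least $2b/\theta$.

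**Buckets.** A node of degree greater than $BR$ is *frozen*. Every other node labels its edges with distinct pairs $(i,z)\in[R]\times\mathbb F_2^r$.

Let $\mathcal H$ be the multiset from Fact 3.3 with $k=Rr$ and $\lambda=\theta/(2R)$. Then $|\mathcal H|=n^{O(\gamma)}$. We read $h=(a_1,\dots,a_R)\in\mathcal H$ as the hash function $h(i,z)=z+a_i$.

Every edge $e$ has a *copy* $(e,h)$ for each $h\in\mathcal H$. For an unfrozen node $v$, the *bucket* $(v,h,z)$ contains the copies $(e,h)$ whose label at $v$ is hashed to $z$. A bucket contains at most $R$ copies, and a copy lies in at most two buckets.

**States.** Let $I$ be the set of all copies and buckets. A *state* $u=(x,o)\in\mathbb R^I$ has a coordinate $x_{e,h}$ for each copy and a coordinate $o_Q$ for each bucket $Q$.

The copies of one edge form a *cloud*, and so do the $B|\mathcal H|$ buckets of one node. Let $J$ be the orthogonal projection that replaces each coordinate by the average of its cloud.

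**One step.** Write $\langle y\rangle=\min\{1,\max\{0,y\}\}$. Define
$$s_Q=\sum_{(e,h)\in Q}x_{e,h}^2,\qquad g(y)=\Big\langle\frac{By/b-1+4\eta}{\eta}\Big\rangle,\qquad k_Q=\max\{g(o_Q),\langle s_Q-1\rangle\}.$$
Thus $g(y)=0$ if $By\le(1-4\eta)b$, and $g(y)=1$ if $By\ge(1-3\eta)b$. The slope of $g$ is at most $\Gamma=B/(\eta b)$, and $1\le\Gamma=O(\kappa)$.

Define $f:\mathbb R^I\to[0,1]^I$ by
$$f_Q(u)=\min\{1,s_Q\},\qquad f_{e,h}(u)=\min\Big(\{\langle2x_{e,h}-1\rangle\}\cup\{k_Q:Q\ni(e,h)\}\Big).$$
The *soft peeling process* is
$$u^0=\mathbf 1,\qquad u^{t+1}=Jf(u^t).$$
Each $u^t$ is constant on clouds, so we write its coordinates as $x_e^t$ and $o_v^t$.

Informally, $Bo_v$ estimates the remaining degree of $v$. When this estimate is small, $v$ removes the copies that are alone in their buckets.

### 4.2 Process Analysis

We first show that counting occupied buckets estimates a degree.

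**Lemma 4.2.** *Give the edges of an unfrozen node weights $w_e\in[0,1]$ with sum $\mu$. Let $D=\mathbb E_h\sum_z\min\{1,\sum_{h(e)=z}w_e\}$.*

1. *If $\mu\le b$, then $\mathbb E_h\sum_{e\ne e',\,h(e)=h(e')}w_ew_{e'}\le\theta\mu$, where the sum is over ordered pairs.*
2. *$(1-\theta)\min\{\mu,b\}\le D\le\mu$.*

*Proof.* Let $w_i(z)$ be the weight of label $(i,z)$, or $0$ if the label is unused. For a character $\chi$ of $\mathbb F_2^r$, let $\hat w_i(\chi)=\sum_zw_i(z)\chi(z)$. For $i\ne j$, Fact 3.3, Cauchy–Schwarz and Parseval give
$$\mathbb E_h\sum_zw_i(z+a_i)w_j(z+a_j)=\frac1B\sum_\chi\hat w_i(\chi)\hat w_j(\chi)\,\mathbb E_h\chi(a_i+a_j)\le\frac{\|w_i\|_1\|w_j\|_1}{B}+\lambda\|w_i\|_2\|w_j\|_2.$$
Labels with the same $i$ never collide. Summing over $i\ne j$ bounds the expectation in part 1 by $\mu^2/B+\lambda R\sum_ew_e^2\le\theta\mu$.

In part 2 the upper bound is clear. Since $D$ is monotone in the weights, we may scale them down and assume $\mu\le b$. In each bucket,
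$$\min\Big\{1,\sum w_e\Big\}\ge1-\prod(1-w_e)\ge\sum w_e-\sum_{e\ne e'}w_ew_{e'}.$$
Sum over the buckets and apply part 1. ∎

Let $\mu_v^t=\sum_{e\ni v}(x_e^t)^2$. For unfrozen $v$ and $t\ge1$, Lemma 4.2 gives
$$(1-\theta)\min\{\mu_v^{t-1},b\}\le Bo_v^t\le\mu_v^{t-1}.\tag{1}$$
Also, $0\le x_e^{t+1}\le\langle2x_e^t-1\rangle\le x_e^t$. Put $\Phi_t=\sum_e(x_e^t)^2$ and $L=2\lceil2\log_\kappa R\rceil$.

**Lemma 4.3** (Progress). *$\Phi_L=O(m_H/R)$.*

*Proof.* Fix $t\ge1$. Call $v$ *heavy* if it is frozen or $\mu_v^{t-1}>(1-4\eta)b$. There are at most $2m_H/(BR)$ frozen nodes and at most $2\Phi_{t-1}/((1-4\eta)b)$ other heavy nodes. Since $2\alpha/b\le1/\kappa$, the heavy nodes span at most
$$\frac{m_H}{R}+\frac{\Phi_{t-1}}{(1-4\eta)\kappa}$$
edges.

Suppose that $v$ is not heavy. Then $g(o_v^t)=0$ by (1), and $\mu_v^t\le b$. For an edge $e$ at $v$, the value $f_{e,h}(u^t)$ is zero unless $x_e^t>1/2$. It is also at most $\langle s_Q-1\rangle$, where $Q$ is the bucket of $(e,h)$ at $v$. Therefore
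$$f_{e,h}(u^t)\le4(x_e^t)^2\sum_{e'\ne e,\ h(e')=h(e)}(x_{e'}^t)^2.$$
Lemma 4.2 now gives $\sum_{e\ni v}x_e^{t+1}\le4\theta\mu_v^t$. Over all such $v$, these bounds add up to at most $8\theta\Phi_{t-1}$. Hence
$$\Phi_{t+1}\le\sum_ex_e^{t+1}\le\frac{m_H}R+\frac{1+16\eta}{\kappa}\Phi_{t-1}\le\frac{m_H}R+\kappa^{-1/2}\Phi_{t-1}.$$
Iterate this $L/2$ times from $\Phi_0=m_H$, and use $\kappa^{-L/4}\le1/R$. ∎

Approximate values of the process suffice for an exactly valid partition. Suppose that we have estimates with $|\hat o_v^t-o_v^t|\le1/\Gamma$ for $1\le t\le L$. Let $\ell(v)$ be the first such $t$ with $B\hat o_v^t<(1-2\eta)b$. Put $\ell(v)=\infty$ if there is none or if $v$ is frozen.

**Lemma 4.4** (Correctness). *The map $\ell$ is a partial $\beta$-partition, and its layer $\infty$ spans $O(m_H/R)$ edges.*

*Proof.* We claim that $x_e^t=1$ whenever $t\le L$ and both endpoints of $e$ have layer at least $t$. This holds for $t=0$. An unfrozen node with $\ell(v)\ge t+1$ has $Bo_v^t\ge(1-3\eta)b$. For $t\ge1$ this follows from the accuracy of the estimates, and for $t=0$ from $o_v^0=1$. So $g(o_v^t)=1$, and the claim follows by induction.

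Suppose that $\ell(v)=t<\infty$ and $v$ has at least $b$ up-neighbors. The claim gives $\mu_v^{t-1}\ge b$. By (1), $Bo_v^t\ge(1-\eta)b$, so $B\hat o_v^t\ge(1-2\eta)b$. This contradicts $\ell(v)=t$.

Finally, every edge inside layer $\infty$ has $x_e^L=1$, so there are at most $\Phi_L$ of them. ∎

The next two properties of $f$ make the simulation cheap. Both hold on all of $\mathbb R^I$. From here on, norms are Euclidean.

**Lemma 4.5** (Lipschitz bound). *The map $f$ is $\Lambda$-Lipschitz with $\Lambda=12\Gamma$.*

*Proof.* Along a line segment, $f$ is continuous and piecewise polynomial. It suffices to bound its derivative, denoted by a dot, in the interior of each piece. Let $\dot x_Q$ be the restriction of $\dot x$ to $Q$. Then $|\dot s_Q|\le2\sqrt{s_Q}\,\|\dot x_Q\|$ and $\sum_Q\|\dot x_Q\|^2\le2\|\dot x\|^2$.

We have $\dot f_Q=0$ if $s_Q>1$. Hence $\sum_Q\dot f_Q^2\le8\|\dot x\|^2$.

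We have $\dot f_{e,h}=0$ if $x_{e,h}<1/2$. Otherwise,
$$\dot f_{e,h}^2\le4\dot x_{e,h}^2+\sum_{Q\ni(e,h)}\dot k_Q^2.$$
If $s_Q>2$, then $\dot k_Q=0$. If $s_Q\le2$, then $\dot k_Q^2\le\Gamma^2\dot o_Q^2+8\|\dot x_Q\|^2$, and at most eight copies in $Q$ have value at least $1/2$. Altogether,
$$\|\dot f\|^2\le12\|\dot x\|^2+8\big(\Gamma^2\|\dot o\|^2+16\|\dot x\|^2\big)\le144\Gamma^2\|\dot u\|^2.\qquad∎$$

**Lemma 4.6** (Query pattern). *Each coordinate of $f(u)$ can be computed with $O(R)$ adaptive reads of $u$, in such a way that each coordinate of $u$ is read $O(1)$ times in total.*

*Proof.* To compute $f_Q$, read all copies in $Q$. This reads each copy at most twice.

To compute $f_{e,h}$, read $x_{e,h}$ and return $0$ if it is at most $1/2$. Otherwise, scan each bucket $Q\ni(e,h)$ in a fixed cyclic order, starting at $(e,h)$ and adding up squares. If the sum reaches $2$, stop, since then $k_Q=1$. If the scan completes with a smaller sum, read $o_Q$ and compute $k_Q$.

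Every scan starts at a copy whose square exceeds $1/4$. So $o_Q$, which is read only if $s_Q<2$, is read at most eight times.

Now fix a copy $p\in Q$. Among the scans that reach $p$, take the one that starts farthest before it. The squares it has added before $p$ sum to less than $2$. Every scan that reaches $p$ starts in this stretch or at $p$, so there are at most eight of them. ∎

### 4.3 The Simulation

Cloud sizes are powers of $4$, so we can put the graph of Fact 3.4 on each cloud. Let $W$ be the twelfth power of the resulting normalized adjacency matrix. It has $O(1)$ nonzero entries in each row and column, and
$$JW=WJ=J,\qquad\|W-J\|\le(5\sqrt2/8)^{12}\le1/4.$$

We define approximations $u^{t,j}$ to $u^t$. Put $u^{0,j}=\mathbf 1$ for all $j\geq 0$, and $u^{t,0}=y^{t,0}=0$ for $t\ge1$. For $t,j\ge1$, let $y^{t,j}$ be $f(u^{t-1,j})$ rounded down to multiples of $2^{-j}$, and let
$$u^{t,j}=Wu^{t,j-1}+y^{t,j}-y^{t,j-1}.\tag{2}$$

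**Lemma 4.7** (Convergence). *$\|u^{t,j}-u^t\|\le(14\Lambda)^t\sqrt{|I|}\;2^{-j}$.*

*Proof.* We use induction on $t$; the case $t=0$ is trivial. Let $y^t=f(u^{t-1})$ and $A=2\Lambda(14\Lambda)^{t-1}\sqrt{|I|}$. The induction hypothesis, Lemma 4.5 and the rounding bound give $\|y^{t,j}-y^t\|\le A2^{-j}$ for $j\ge1$. This also holds for $j=0$, because $y^t\in[0,1]^I$.

Applying $J$ to (2) and telescoping gives $Ju^{t,j}=Jy^{t,j}$. The deviation $\Delta_j=u^{t,j}-Ju^{t,j}$ satisfies $\Delta_0=0$ and
$$\Delta_j=(W-J)\Delta_{j-1}+(\mathrm{Id}-J)(y^{t,j}-y^{t,j-1}).$$
So $\|\Delta_j\|\le\frac14\|\Delta_{j-1}\|+3A2^{-j}$, which gives $\|\Delta_j\|\le6A2^{-j}$ by induction on $j$. Finally, $u^{t,j}-u^t=\Delta_j+J(y^{t,j}-y^t)$ has norm at most $7A2^{-j}$. ∎

*Proof of Lemma 4.1.* We have $L=O(\log_\kappa n)$, $\Lambda=O(\kappa)$ and $\kappa\ge1+\varepsilon/2$, so $(14\Lambda)^L=\operatorname{poly}(n)$. By Lemma 4.7, some $j^*=O(\log n)$ makes every coordinate of $u^{t,j^*}$ accurate to within $1/\Gamma$ for all $t\le L$.

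Form a recursive program whose cells are the coordinates of $y^{t,j}$ and $u^{t,j}$, for $t\le L$ and $j\le j^*$. Give them ranks $2(t+j)-1$ and $2(t+j)$, respectively. All values are dyadic numbers with $O(\log n)$ bits.

By Lemma 4.6 and the sparsity of $W$, every cell is read $O(1)$ times. Ranks are $O(\log n)$, so only $2^{O(\log n)}$ chains of reads end at any given cell. Hence all sizes are polynomial in $n$, and Lemma 3.2 evaluates the program in $O(1)$ rounds. The number of cells is
$$O(\log^2n)\,(m_H+Bn_H)\,|\mathcal H|=(m_H+\beta n_H)n^{O(\gamma)}.$$
Take $\hat o_v^t$ from any one bucket of $v$ in $u^{t,j^*}$, and apply Lemma 4.4. ∎

## 5 $\beta$-partition in AMPC

As in [LMPU24], we complete the partition by recursing on layer $\infty$.

*Proof of Theorem 1.2.* Put all nodes of degree at most $\beta$ in the lowest layer. At most $2m/\beta$ nodes remain, so each later use of Lemma 4.1 needs $m\,n^{O(\gamma)}$ total space.

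Apply the lemma to the graph induced by the unlayered nodes, place the new layers above the old ones, and repeat. A layered node has already counted its neighbors in layer $\infty$ as up-neighbors, so its bound is preserved.

Each application divides the number of edges by $\Omega(n^\gamma)$. After $O(1)$ applications no edges remain, and the remaining nodes form the last layer. The size is $O(\log_\kappa n)=O(\log_{\beta/(2\alpha)}n)$. ∎

## 6 Coloring Graphs in AMPC

For an integer $d\ge2$, a *$d$-layered graph* is a graph given with a $d$-partition of size $O(\log n)$. We prove three coloring lemmas for such graphs and then deduce Theorem 1.3. All of them use $n^{O(\gamma)}$ local space and $(n+m)n^{O(\gamma)}$ total space.

We will often split the nodes into classes and color the classes with separate palettes. This is one execution on the graph without the edges between classes.

### 6.1 Derandomization and Splitting

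Consider a pool of $\operatorname{poly}(n)$ random bits, and let $\sigma=n^{O(\gamma)}$. A *test* is a string of at most $\sigma$ bits. It names at most $\sigma$ bits of the pool and describes a function of them that takes values in $[0,1]$ and is computable in space $\sigma$.

The next lemma uses a brute-force generator, as in [CDP21], together with conditional expectations [CPS20]. We store the generator implicitly so that its error can be any inverse polynomial.

**Lemma 6.1.** *Given $q\le\operatorname{poly}(n)$ tests $\varphi_i$ and a constant $c$, a deterministic $O(1)$-round algorithm finds an assignment of the pool with $\sum_i\varphi_i\le\sum_i\mathbb E\varphi_i+n^{-c}$. The assignment has a description of $n^{O(\gamma)}$ words. The algorithm uses $n^{O(\gamma)}$ local space, $q\,n^{O(\gamma)}$ total space and exponential local time.*

*Proof.* Let $\zeta=n^{-c}/(2q)$, and let $t\in\{\sigma+3,\sigma+4\}$ be even. Let $N=\operatorname{poly}(n)$ be a power of two with $N\ge4t/\zeta^2$.

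Draw a $t\sigma$-wise independent Boolean function $F(s,i)$, where $s\in[N]$ and $i$ indexes the pool. Using a polynomial over a binary field, $F$ is described by $O(t\sigma)$ words. For a fixed test $\varphi$, the $N$ values $\varphi(F(s,\cdot))$ are $t$-wise independent and have mean $\mathbb E\varphi$. By the tail bound of [BR94], their average differs from the mean by more than $\zeta$ with probability at most
$$2\big(t/(N\zeta^2)\big)^{t/2}\le2^{1-t}.$$
There are fewer than $2^{\sigma+1}$ possible tests, so some $F$ has error at most $\zeta$ for all of them. Every machine finds the first such $F$ by exhaustive search, which needs only $n^{O(\gamma)}$ space.

It remains to find a seed $s$ for which the sum of the given tests is at most its average over all seeds. Fix $\lfloor\gamma\log n\rfloor$ bits of $s$ at a time. For each choice of these bits, the machine holding a test averages it over all completions of the seed. Aggregate these averages and keep the best choice. This takes $O(1)$ steps, and $O(\log n)$ bits of precision keep the total rounding error below $n^{-c}/2$. ∎

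In particular, if the tests indicate bad events whose probabilities sum to at most $1/2$, we can avoid all of them. A uniform choice among polynomially many options is made from $\lceil\log^2n\rceil$ bits. This changes all probabilities by $n^{-\omega(1)}$, which we omit from the calculations.

**Lemma 6.2** (Splitting). *If $d>\log^3n$, a $d$-layered graph can be split deterministically in $O(1)$ rounds into $M$ classes that induce $d'$-layered graphs, where $\log^2n\le d'\le\log^3n$ and $Md'\le(1+\varepsilon)d$.*

*Proof.* Let $s=\min\{d,\lceil n^\gamma\rceil\}$ and $k=\lfloor s/\log^2n\rfloor$, and let $\varepsilon'$ be a small constant. Cut each list of up-neighbors into at most $2d/s$ pieces of size at most $s$. Give every node a random class in $[k]$.

By a Chernoff bound, a piece $S$ has more than $|S|/k+\varepsilon's/k$ nodes in some class with probability $n^{-\omega(1)}$. Lemma 6.1 avoids all these events. We may therefore replace $d$ by $\lceil(1+2\varepsilon')d/k\rceil$, which lies between $\log^2n$ and $(1+3\varepsilon')d/k$.

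Such a step either divides $d$ by at least $n^{\gamma/2}$ or brings it below $\log^3n$. So $O(1/\gamma)$ steps suffice, and we choose $\varepsilon'$ to make the total loss at most $1+\varepsilon$. ∎

### 6.2 A $\lceil(1+\varepsilon)d\rceil$-coloring when $d$ is Small

**Lemma 6.3.** *Let $d\le\log^3n$. A $d$-layered graph can be colored with $P=\lceil(1+\varepsilon)d\rceil$ colors*

- *(a) with high probability in $O(1)$ rounds and polynomial local time, and*
- *(b) deterministically in $O(\log d)$ rounds.*

*Proof.* Initially all nodes are uncolored. In step $\tau$, every node $v$ draws a uniform color $c_\tau(v)\in[P]$. Two rules are then applied simultaneously to the state at the start of the step.

- An uncolored node *takes* its drawn color if no up-neighbor holds that color or has just drawn it.
- A colored node is *evicted*, and becomes uncolored, if an uncolored neighbor in a strictly higher layer has just drawn its color.

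**The coloring stays proper.** Suppose that $v$ and an up-neighbor $u$ are in conflict after a step that began with a proper coloring. The first rule shows that $v$ did not just take its color, so $u$ did. If they share a layer, the first rule forbids this. Otherwise $v$ was evicted. Both cases are contradictions.

**The process ends quickly.** An uncolored node takes a color with probability at least $(1-d/P)^2\ge p$, where $p=(\varepsilon/(1+\varepsilon))^2$. Let $K=\lceil2/p\rceil$, and define weights by
$$w(u)=1+\frac KP\sum_{v\in N(u),\ \ell(v)<\ell(u)}w(v).$$
Each node starts at most $d^i$ strictly ascending paths of length $i$, and there are $O(\log n)$ layers. Hence $\sum_uw(u)\le n\sum_{i\le O(\log n)}K^i=\operatorname{poly}(n)$.

Let $\Psi$ be the total weight of the uncolored nodes. An uncolored node $u$ evicts a given lower neighbor with probability at most $1/P$, so it evicts expected weight at most $w(u)/K$. From any state, one step therefore gives
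$$\mathbb E\Psi'\le(1-p+1/K)\Psi\le(1-p/2)\Psi.\tag{3}$$
Since $w\ge1$, all nodes are colored after $O(\log n)$ steps with high probability.

**Proof of (a).** Store all draws as input. For each $v$ and $\tau$, introduce Boolean cells $\mathrm{Take}(v,\tau)$ and $\mathrm{Evict}(v,\tau)$ of rank $\tau$. Both first read all earlier cells of $v$ to learn its state.

- If $v$ is uncolored, $\mathrm{Take}(v,\tau)$ inspects the draws of its up-neighbors. For every up-neighbor $u$ and $\tau'<\tau$ with $c_{\tau'}(u)=c_\tau(v)$, it reads $\mathrm{Take}(u,\tau')$. If that is true, it reads the subsequent eviction cells of $u$ until one is true or step $\tau-1$ has been read. This determines whether $u$ holds $c_\tau(v)$.
- If $v$ holds color $c$, then $\mathrm{Evict}(v,\tau)$ reads all earlier cells of each strictly higher neighbor $u$ with $c_\tau(u)=c$.

Condition on the draws before step $\tau$. This fixes the values and sizes of all earlier cells. A given earlier cell of an up-neighbor is read by $\mathrm{Take}(v,\tau)$ at most once, and for at most one value of $c_\tau(v)$. So it is read with probability at most $1/P$. The same bound holds for $\mathrm{Evict}(v,\tau)$.

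Let $S_\tau$ be the maximum over $v$ of the expected total size of its two cells of rank $\tau$. Then
$$S_\tau\le2+\Big(2+\frac{2d}P\Big)\sum_{\tau'<\tau}S_{\tau'},$$
so $S_\tau\le2\cdot5^{\tau-1}$. By Markov's inequality, all sizes over $O(\log n)$ steps are polynomial with high probability. Apply Lemma 3.2.

**Proof of (b).** Let $k=\lfloor\gamma\log n/\log d\rfloor$. A node starts at most $2n^\gamma$ walks of at most $k$ steps along up-neighbors, and one machine can collect them all.

The weights are obtained by iterating their defining linear recurrence once per layer. We perform $k$ iterations in $O(1)$ rounds by sending contributions along ascending paths and summing them. This gives all weights, as rationals with $\operatorname{poly}\log n$ bits, in $O(\log d)$ rounds.

Now run the process in phases of $k$ steps. For each $v$, use the test that equals $w(v)/\max_uw(u)$ if $v$ is uncolored after the phase, and $0$ otherwise. It depends only on the states and draws of the nodes on the collected walks. By (3) and Lemma 6.1, $O(1)$ rounds find draws with $\Psi'\le(1-p/2)^k\Psi+1/n$. After $O(\log d)$ phases we have $\Psi<1$, so every node is colored. ∎

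### 6.3 An $O(d)$-coloring in $O(1)$ Rounds

**Lemma 6.4.** *A $d$-layered graph can be colored deterministically in $O(1)$ rounds with at most $C_0d$ colors, where $C_0=5000$.*

The proof uses the following randomized procedure, which we analyze afterwards.

**Lemma 6.5.** *Let $d$ be sufficiently large and $T=4\lceil\log(2d)\rceil$. Consider an acyclic digraph of out-degree at most $d$ and a palette of $205d$ colors, of which at most $d$ are forbidden at each node. There is a randomized proper partial coloring that avoids the forbidden colors and leaves each node uncolored with probability at most $2^{-\sqrt d/2}$. The outcome at $v$ depends only on the random bits and forbidden colors of nodes within $T+1$ directed steps of $v$.*

*Proof of Lemma 6.4.* By Lemma 6.2 with $\varepsilon=1$, it suffices to use $2500d$ colors when $d\le\log^3n$. By Lemma 6.3(b), we may assume that $d$ exceeds any fixed constant.

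Every layer has maximum degree at most $d$. As in [LMPU24], color each layer with $O(d^2)$ colors by Linial's $O(\log^*n)$-round algorithm [Lin92]. This takes $O(1)$ AMPC rounds, since the relevant balls have size $d^{O(\log^*n)}=n^{o(1)}$.

The pairs (layer, color) define $O(d^2\log n)$ independent sets, which we call *classes*. Order them lexicographically and direct every edge toward the later class. Out-degrees are at most $d$.

Let $K=\lceil d^{1/4}\rceil$ and $r=\lfloor\gamma\log n/\log d\rfloor$, so that $n^{\gamma/2}\le d^r\le n^\gamma$. For $0\le i\le12$, cut the sequence of classes into *$i$-blocks* of $K^i$ consecutive classes. A directed path is *$i$-thin* if it has at most $T+2$ nodes in each $i$-block. For the set $U$ of uncolored nodes, we establish the following property for $i=12,11,\dots,0$ in turn:

$(\ast_i)$ *$U$ contains no $i$-thin path with $r$ nodes.*

Since $K^{12}\ge d^3$, the number of $12$-blocks is $O(1+\log n/d)$. A $12$-thin path thus has $O(T(1+\log n/d))$ nodes. This is less than $r$ for large $d\le\log^3n$, so $(\ast_{12})$ holds at the start.

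**One stage.** Assume $(\ast_i)$ with $i\ge1$, and take a fresh palette of $205d$ colors. Consider the following random experiment. Process the $i$-blocks from last to first, applying Lemma 6.5 to the nodes of $U$ in each block. At each node, forbid the colors given in this stage to its out-neighbors in later blocks.

Fix an $(i-1)$-thin path in $U$ with $r$ nodes. It meets at least $r/(K(T+2))$ different $i$-blocks. Choose one of its nodes in each. Conditioned on all later blocks, a chosen node stays uncolored with probability at most $2^{-\sqrt d/2}$. For large $d$,
$$\frac{\sqrt d}{2K(T+2)}\ge(1+4/\gamma)\log d.$$
So the expected number of such paths that stay entirely uncolored is at most
$$nd^r\cdot d^{-(1+4/\gamma)r}\le1/n.$$

**Derandomizing the stage.** A chain of dependencies takes at most $T+1$ steps inside a block before it moves to a later one. Thus the outcome at $v$ depends only on nodes reached from $v$ by $i$-thin paths in $U$. By $(\ast_i)$, these lie within $r$ steps of $v$.

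Consequently, the nodes within $2r$ directed steps of $v$ determine whether $v$ starts an uncolored $(i-1)$-thin path with $r$ nodes. There are $O(n^{2\gamma})$ such nodes, so this event is a test. Lemma 6.1 avoids all these events, and each node then computes its outcome in one round. This gives $(\ast_{i-1})$.

**The remaining nodes.** Every directed path is $0$-thin. So after twelve stages, all directed paths in $U$ have fewer than $r$ nodes. Each node of $U$ collects everything it can reach in $U$. It then computes its color in the greedy coloring in which every node takes the first of $d+1$ fresh colors not used by its out-neighbors. The total number of colors is at most $12\cdot205d+d+1\le2500d$. ∎

*Proof of Lemma 6.5.* Set aside disjoint parts $P_1,\dots,P_T$ of the palette, each of size $s=\lceil200d/T\rceil$, and a final part of size $4d$. A part $P_t$ is *open* for $v$ if at most $s/4$ of its colors are forbidden at $v$. At least $T/2$ parts are open for each node.

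Each node $v$ chooses $j_v\in[T/4]$ uniformly. It schedules its open parts number $j_v,\dots,j_v+T/4-1$, counted in increasing order. In round $t=1,\dots,T$, a node *tries* if it has scheduled $P_t$, is uncolored and has not quit. It then draws a uniform color from $P_t$ and proceeds as follows.

- If more than $s/4$ of its out-neighbors try in this round, it *quits* and stays uncolored.
- Otherwise, it keeps the color unless that color is forbidden or was drawn by an out-neighbor. In those two cases the try is a *miss*.

A node with $T/4$ misses is a *finalist*. In one last round, each finalist draws $a=\lfloor\sqrt d\rfloor$ independent colors from the final part. It keeps one that is neither forbidden nor drawn by an out-neighbor, if there is one.

Different rounds use disjoint colors, so the coloring is proper. Each round looks one step along out-edges, which gives the claimed locality.

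To bound the failure probability, fix all $j_u$. Reveal the draws round by round, with out-neighbors first within a round. Given the past, each try is a miss with probability at most $1/2$. So for any node set $S$ and integers $k_u\ge0$,
$$\Pr[\text{every }u\in S\text{ has at least }k_u\text{ misses}]\le2^{-\sum_{u\in S}k_u}.\tag{4}$$

If $P_t$ is the $j$th open part of $u$, then $u$ tries in round $t$ only if $j_u\le j$ and $u$ has had $j-j_u$ misses. Averaging (4) over the independent indices $j_u$ shows that all nodes of $S$ try in round $t$ with probability at most $(8/T)^{|S|}$. Put $k=\lceil s/4\rceil\ge50d/T$. Then $v$ quits in round $t$ with probability at most
$$\binom dk(8/T)^k\le(8e/50)^k\le2^{-k}.$$

Again by (4), the probability that at least $a$ out-neighbors of $v$ are finalists is at most $d^a2^{-aT/4}\le2^{-a}$. If fewer are finalists, at most $d+a^2\le2d$ colors of the final part are blocked. A finalist $v$ then fails with probability at most $2^{-a}$.

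The total failure probability is at most $T2^{-k}+2^{1-a}$, which is at most $2^{-\sqrt d/2}$ for large $d$. ∎

### 6.4 A $(1+\varepsilon)d$-coloring in $O(1)$ Rounds when $d$ is Large

**Lemma 6.6.** *There is $C=C(\varepsilon)$ such that a $d$-layered graph with $d\ge C\log n$ can be colored deterministically with at most $(1+\varepsilon)d$ colors in $O(1)$ rounds.*

*Proof.* It suffices to use $(1+O(\varepsilon))d$ colors, with an absolute hidden constant, and then rescale $\varepsilon$. By Lemma 6.2 we may assume $d\le\log^3n$.

Let $\xi=\varepsilon/(9C_0)$. Choose a constant integer $q\ge2/\varepsilon$ such that a binomial variable of mean at most $q/(1+\varepsilon)$ exceeds $q$ with probability at most $\xi$. Every node picks one of $M=\lceil(1+\varepsilon)d/q\rceil$ groups uniformly. A group is *full for $u$* if more than $q$ up-neighbors of $u$ pick it. A node *leaves* if its own group is full for it.

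We claim that a fixed node $v$ has at most $8\xi d$ leaving up-neighbors, except with probability $e^{-\Omega(d)}$.

For any $u$, the expected number of full groups is at most $\xi M$, and changing one choice changes this number by at most one. By McDiarmid's inequality, it is at most $2\xi M$ except with probability $e^{-\Omega(d)}$.

Let $s=\lfloor\xi M\rfloor=\Omega(d)$. Cut the up-neighbors of $v$ into at most $2d/s$ pieces of size at most $s$. For a piece $S$, fix all choices outside $S$. Except with probability $e^{-\Omega(d)}$, these choices alone make at most $2\xi M$ groups full for each $u\in S$.

Let $X$ count the nodes $u\in S$ that pick one of those groups or share their group with another node of $S$. Every leaving node of $S$ is counted, and $\mathbb EX\le3\xi s$. Changing one choice changes $X$ by at most three. By McDiarmid's inequality, $X\le4\xi s$ except with probability $e^{-\Omega(d)}$. Summing over the pieces proves the claim.

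The event in the claim depends on $O(d^2)$ choices. For large $C$, Lemma 6.1 therefore makes it hold at every node.

The nodes that stay in a group induce a $q$-layered graph. Color these graphs with separate palettes by Lemma 6.3(b), in $O(\log q)=O(1)$ rounds. Color the leaving nodes with a fresh palette by Lemma 6.4. The number of colors is at most
$$M\lceil(1+\varepsilon)q\rceil+C_0\lceil8\xi d\rceil\le(1+O(\varepsilon))d.\qquad∎$$

### 6.5 Proof of Theorem 1.3

For part 1, apply Theorem 1.2 with $\beta=3\alpha$, and then Lemma 6.4. Here and below, a single layer serves as the partition if $\beta>n$.

For part 2, let $\varepsilon'=\varepsilon/4$ and $d=\lfloor(2+\varepsilon')\alpha\rfloor$. Theorem 1.2 makes the graph $d$-layered. With parameter $\varepsilon'$, apply Lemma 6.6 if $\alpha\ge C(\varepsilon')\log n$, and Lemma 6.3(b) otherwise. The number of colors is at most $\lceil(1+\varepsilon')d\rceil\le(2+\varepsilon)\alpha+1$.

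For part 3, first suppose that $\alpha\le4\log^2n$. Proceed as in part 2, using Lemma 6.3(a). Since $m\le\alpha n$, the total space is $O(n^{1+\delta})$.

For larger $\alpha$, split the nodes uniformly at random into $k=\lfloor\alpha/\log^2n\rfloor$ classes and discard the edges between classes. This needs $O(n+m)$ space. Let $\varepsilon'=\varepsilon/10$. The input has an orientation of out-degree at most $\alpha$. By a Chernoff bound, with high probability every node keeps at most $(1+\varepsilon')\alpha/k$ of its out-edges.

By the Nash-Williams formula [NW64], a simple graph with an orientation of out-degree at most $a$ has arboricity at most $a+1$. The remaining graph thus has arboricity at most $\alpha'=\lfloor(1+2\varepsilon')\alpha/k\rfloor\le4\log^2n$. Apply the previous case with parameter $\varepsilon'$, using a separate palette for each class. This takes at most $k((2+\varepsilon')\alpha'+1)\le(2+\varepsilon)\alpha$ colors. ∎
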